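# THE RATE OF DISTRIBUTED NONCONVEX LEARNING FOR EVERY COUPLING AND EVERY DIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning under affine coupling constraints are stated through separate parameters of the constraint and of the network. Their lower bounds, where available, concern specially constructed examples. We ask what rate is achievable for a *given* coupling on a *given* directed network. The answer depends on the distance $e(r)$ from the projector onto the feasible subspace to the matrices computable in $r$ rounds. Put $\Lambda_K=\max_{r<K}(r+1)e(r)$. We give a stochastic method whose average squared KKT residual after $K$ rounds is $\mathcal O(\sigma\sqrt{L\Delta/K}+\Lambda_KL\Delta/K)$. For every coupling and horizon, the network term is optimal up to an absolute constant among all randomized algorithms, on every undirected network and on every directed network or its reverse. When each agent has an unconstrained direction, the noise term is optimal too, and we also bound the residual of the final output from below on every directed network, with $e(r)^2$ in place of $e(r)$. Examples show that neither the reversal nor the square can be removed.

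## 1 INTRODUCTION

In vertical federated learning and resource allocation, agents own different variables that are tied together by linear relations. With smooth, possibly nonconvex local losses, this leads to

$$\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^nA_ix_i=b. \tag{1}$$

Anonymous (2027) introduced DiSPART for this problem, with stochastic gradients and directed communication. Its guarantee grows polynomially with a coupling scale, the inverse spectral gap, and the Perron imbalance. That analysis leaves open which of these costs belong to the problem and which to the method.

Separate parameters of the coupling and the network cannot settle this question. The same constraint may be easy when it links neighbors and hard when its variables are assigned to distant nodes. We identify a joint quantity that determines the rate. Table 1 compares the result with earlier guarantees.

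**Table 1: Network factors and the scope of their lower bounds.**

| Reference | Coupling | Directed | Network factor | Lower bound |
|---|---|---|---|---|
| Lu & De Sa (2021) | consensus | – | diameter | constructed networks |
| Liang et al. (2025) | consensus | ✓ | $\widetilde{\mathcal O}\big(\frac{1+\ln\kappa_\pi}{1-\beta_\pi}\big)$ | constructed networks |
| Yarmoshik et al. (2025)* | general | – | $\sqrt{\kappa_A\kappa_W}$ | constructed pairs |
| DiSPART | general | ✓ | polynomial in coupling scale, $\kappa_\pi$, $\frac1{1-\beta_\pi}$ | none |
| This paper | general | ✓ | $\Lambda_K$ | every pair, up to reversal |

*Notes.* \*Strongly convex objectives; $\kappa_W$ is the gossip condition number. The communication models differ between rows.

Extensions to mixed constraints (Yarmoshik et al., 2026; Obzherin et al., 2026) also concern worst cases over classes, and the graph-specific bounds of Tyurin (2026) concern a shared variable. Local implementations of subspace projections were studied by Nassif et al. (2020) and Romero et al. (2020). Rebeschini & Tatikonda (2019) and Brown et al. (2020) give sufficient conditions for local computation in convex problems. Our goal is the analogue of universal optimality for distributed graph algorithms (Haeupler et al., 2021).

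**Contributions.**

- **Algorithm design.** We combine local approximations of the projector at all dyadic ranges, extrapolating the delayed information at each range. No logarithm is lost over the ranges.
- **Optimality for each pair.** We determine the minimax average KKT residual, the criterion used for DiSPART, up to an absolute constant and the orientation of the network.
- **Lower bounds without cuts.** Standard hard instances split a chain function between two distant sets of nodes (Scaman et al., 2017). We build one from any dual certificate of non-locality, for an arbitrary feasible subspace.

## 2 PROBLEM SETUP

**Notation.** Let $A=[A_1,\dots,A_n]\in\mathbb R^{m\times d}$ have rank $m<d$, and let $\sigma_A$ be its smallest singular value. Let $P$ be the orthogonal projector onto $\ker A$, and put $P^\perp=I-P$. We take $x_i\in\mathbb R^{d_i\times p}$, so the coupling is $A\otimes I_p$. Upper bounds hold for every width $p\ge1$. Lower bounds may choose $p$, as is usual for dimension-free complexity.

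Norms are Frobenius norms for variables and spectral norms for operators. The symbols $c,C$ denote positive absolute constants. The pair $(A,b)$ is known to all nodes, so we translate by a feasible point and assume $b=0$.

**Communication topology.** The directed graph $\mathcal G$ is strongly connected and known. Let $\rho(j,i)$ be the distance from $j$ to $i$, let $D$ be the diameter, and let $\mathcal G^{\rm rev}$ be the graph with all links reversed.

In round $k=0,1,\dots$, node $i$ holds an iterate $x_i^k$ and makes one oracle query. Both may be any measurable functions of a shared random seed and of the answers received by nodes $j$ in rounds $t$ with $t+\rho(j,i)<k$. This is a graph oracle model in the sense of Woodworth et al. (2018). It includes DiSPART and does not limit message size.

Define the local matrices and the **locality profile** by

$$\mathcal B_r:=\{B\in\mathbb R^{d\times d}:B_{ij}=0\text{ whenever }\rho(j,i)\ge r\},\qquad e(r):=\min_{B\in\mathcal B_r}\|P-B\|,$$

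where $B_{ij}$ denotes a block. Then $\mathcal B_r\mathcal B_s\subseteq\mathcal B_{r+s}$, $e(0)=1$, and $e(r)=0$ for $r>D$. Each $e(r)$ is the value of a semidefinite program. Set

$$\Lambda_K:=\max_{0\le r<K}(r+1)e(r),\qquad \Lambda_K':=\max_{0\le r<K}(r+1)e(r)^2. \tag{2}$$

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Initial gap).** *$f(0)-\inf_{Ax=0}f(x)\le\Delta$ and $\|\nabla f(0)\|^2\le2L\Delta$.*

The objective may be unbounded below off the feasible set. Both conditions follow from $f(0)-\inf f\le\Delta$, which all our hard instances satisfy.

**Assumption 3 (Stochastic oracle).** *A query at node $i$ returns the value of $f_i$ and a gradient estimate. Given the past, the estimates are unbiased, independent across nodes, and of variance at most $\sigma_i^2$.*

We write $\sigma^2:=\sum_i\sigma_i^2$ and $\sigma_P^2:=\sum_i\|P_{ii}\|\sigma_i^2\le\sigma^2$.

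**Assumption 4 (Private directions).** *$\ker A_i\ne\{0\}$ for every $i$.*

This holds if each agent has a parameter absent from the constraint, or if $d_i>m$. We use it only where stated. Assumptions 1–3 hold throughout.

## 3 THE MULTISCALE PROJECTION ALGORITHM

An accurate approximation of $P$ needs distant gradients, which arrive late. We therefore apply a coarse approximation to fresh gradients and successive corrections to older ones.

Fix a batch size $S$. If $S2^j<K$, let $Q_j\in\mathcal B_{S2^j}$ attain $e(S2^j)$. Otherwise put $Q_j=P$; these matrices are not used within the horizon. For a sequence $g$ with $g^t=0$ for $t<0$, define

$$(\mathcal Qg)^t:=Q_0g^t+\sum_{j\ge1}(Q_j-Q_{j-1})\big(2g^{t-2^j}-g^{t-2^{j+1}}\big). \tag{3}$$

> **Algorithm 1** Multiscale projection
>
> 1. Set $y^0=0$.
> 2. **For** phases $t=0,1,\dots$, each of $3S$ rounds:
>    - Node $i$ holds $x_i^k=y_i^t$ throughout the phase.
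>    - It averages its first $S$ stochastic gradients at $y_i^t$ into $g_i^t$, and it relays all gradients it has received.
>    - The nodes update $y^{t+1}=y^t-\frac12(\mathcal Q\mathcal Qg)^t$.

The last factor in (3) extrapolates linearly to time $t$. This is why the cost is a maximum over scales rather than a sum. The filter is applied twice for two reasons. The first application suppresses the multiplier component of the gradient, which need not be small. The second prevents feasibility errors from accumulating.

## 4 CONVERGENCE GUARANTEES

**Convergence measure.** We use the squared KKT residual in a form that does not depend on how the constraint is written:

$$R(x):=\min_\lambda\|\nabla f(x)+A^\top\lambda\|^2+L^2\operatorname{dist}(x,\ker A)^2=\|P\nabla f(x)\|^2+L^2\|P^\perp x\|^2.$$

Let $M_K:=\frac1K\sum_{k<K}\mathbb ER(x^k)$. Define $\mathfrak M_K(\mathcal G):=\sup_p\inf\sup M_K$, with the infimum over algorithms and the inner supremum over admissible objectives and oracles. Define $\mathfrak R_K(\mathcal G)$ in the same way from the final residual $\mathbb ER(x^K)$. Returning a random iterate shows that $\mathfrak R_K\le\mathfrak M_K$.

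**Coupling effects.** The profile depends on $A$ only through $\ker A$. Since $P$ is symmetric, it is the same for $\mathcal G$ and $\mathcal G^{\rm rev}$. Moreover,

$$\max\Big\{1,\frac{\Lambda_K^2}{D+1}\Big\}\le\Lambda_K'\le\Lambda_K\le\min\{K,D+1\}. \tag{4}$$

**Theorem 1 (Convergence rate).** *For every $A$, $\mathcal G$ and $K\ge1$, Algorithm 1 with*

$$S=\Big\lceil\max\Big\{96\Lambda_K,\ \sigma_P\sqrt{K/(L\Delta)},\ \big(\Lambda_K^2\sigma^2K/(L\Delta)\big)^{1/4}\Big\}\Big\rceil$$

*satisfies $M_K\le CL\Delta$ and*

$$M_K\le C\Bigg[\underbrace{\sigma_P\sqrt{\frac{L\Delta}K}}_{\text{projected noise}}+\underbrace{\sqrt{\Lambda_K\sigma}\Big(\frac{L\Delta}K\Big)^{3/4}}_{\text{filtered noise}}+\underbrace{\frac{\Lambda_KL\Delta}K}_{\text{locality}}\Bigg]\le 2C\Bigg[\sigma\sqrt{\frac{L\Delta}K}+\frac{\Lambda_KL\Delta}K\Bigg].$$

For consensus, $\sigma_P^2=\sigma^2/n$, so the first bound gives linear speedup.

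**Theorem 2 (Optimality for every pair).** *For every $A$, $\mathcal G$ and $K\ge1$,*

$$\max\{\mathfrak M_K(\mathcal G),\mathfrak M_K(\mathcal G^{\rm rev})\}\ge c\,\Lambda_KL\Delta/K.$$

*If $\sigma=0$ or Assumption 4 holds, then, up to absolute constants,*

$$\max\{\mathfrak M_K(\mathcal G),\mathfrak M_K(\mathcal G^{\rm rev})\}\asymp\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}K}+\frac{\Lambda_KL\Delta}K\Big\}. \tag{5}$$

On an undirected network, (5) is the minimax value itself. On a directed network, no guarantee that is invariant under reversal can improve on it for even one pair $(A,\mathcal G)$. This covers every guarantee that sees the network through its diameter, $\kappa_\pi$ and $\beta_\pi$ (defined below), since time reversal of the mixing matrix preserves these parameters.

The network term in Theorem 2 comes from errors in early iterates. The next theorem applies to the final output, at every horizon and in the given orientation.

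**Theorem 3 (Final output).** *Under Assumption 4, for every $A$, $\mathcal G$ and $K\ge1$,*

$$\mathfrak R_K(\mathcal G)\ge c\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}K}+\frac{\Lambda'_KL\Delta}K\Big\}.$$

Computing each projection exactly, by global aggregation, gives the rate $DL\Delta/K$ with exact gradients. Theorems 1 and 3 characterize when this rate can be beaten.

**Corollary 1 (When decentralization helps).** *Consider a sequence of pairs $(A,\mathcal G)$ satisfying Assumption 4, with $\sigma=0$ and $K>D\to\infty$. Then $\mathfrak R_K=o(DL\Delta/K)$ if and only if $e(r)\to0$ for some choice of $r=o(D)$.*

Next let $W$ be a column-stochastic matrix supported on $\mathcal G$ and its self-loops, with positive Perron vector $\pi$ summing to one. Put $\Pi=\operatorname{diag}(\pi)$ and

$$\kappa_\pi=\frac{\pi_{\max}}{\pi_{\min}},\qquad\beta_\pi=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|,\qquad\kappa_A=\frac{n\max_i\|A_i\|^2}{\sigma_A^2}.$$

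**Corollary 2 (Mixing and imbalance).** *If $\beta_\pi<1$, then $\Lambda_K\le C(1+\ln(\kappa_\pi\kappa_A))/(1-\beta_\pi)$.*

Thus imbalance and conditioning cost at most a logarithm when $A$ is known. This does not conflict with the $\sqrt{\kappa_A}$ lower bound of Yarmoshik et al. (2025), whose algorithms access $A$ only through matrix–vector products.

**Corollary 3 (Local constraints).** *If any two nodes appearing in the same row of $A$ are within distance $h\ge1$ of each other, then $\Lambda_K\le Ch\|A\|/\sigma_A$, whatever the size or spectral gap of the network.*

**Corollary 4 (Dense couplings on expanders).** *Let $\mathcal G$ be undirected, with bounded degree and a doubly stochastic $W$ whose spectral gap is bounded below. Let $d_i=1$, let $A$ be standard Gaussian with $\ln n\le m\le n/80$, and let $K\ge m$. With probability at least $3/4$, $\Lambda_K\asymp\Lambda'_K\asymp\log m$, with constants depending on the degree and the gap.*

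Adding private coordinates does not change the profile, so in this case Theorems 1 and 3 match. The theorems are proved in Appendices A–C and the corollaries in Appendix D.

## 5 SHARPNESS

Both qualifications in the lower bounds are needed. The proofs are in Appendix E.

**Proposition 1.** *Let $\sigma=0$.*

*(a) On the directed $n$-cycle there is a coupling with $\mathfrak M_n(\mathcal G)\le CL\Delta/n$ and $\mathfrak M_n(\mathcal G^{\rm rev})\ge cL\Delta/\sqrt n$.*

*(b) For every $N\ge3$ there is an undirected pair satisfying Assumption 4 such that $\Lambda_K\ge\sqrt N$ and $\mathfrak R_K\le CL\Delta/K$ for all $K\ge CN$.*

Part (b) is resource allocation with one remote agent. Many nearby agents can mix their old and new states, so a large change of price always yields a large decrease of the objective. This is a local form of the Shapley–Folkman effect (Aubin & Ekeland, 1976).

## 6 CONCLUSION

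The coupling and the network enter the optimal average residual through one quantity, the error of local approximation to the feasible projector. For the final output, and for one fixed orientation of a directed network, we determine the network factor only between $\Lambda_K'$ and $\Lambda_K$. We do not have an exact formula in those cases. Our upper bound also uses a known constraint and unrestricted messages, so bandwidth limits and private constraints remain open.

## A PROOF OF THEOREM 1

Rescale so that $L=1$. If $S\ge K$, all iterates are zero and $M_K\le2\Delta$. Assume from now on that $S<K$.

**Implementability.** Suppose $y^{t+1}$ is used within the horizon, so $3S(t+1)<K$. For $\ell\le t$, the coefficient of delay $\ell$ in $\mathcal Q$ belongs to $\mathcal B_{S(\ell+1)}$. The corresponding coefficient in $\mathcal Q^2$ belongs to $\mathcal B_{S(\ell+2)}$. The vector $g^{t-\ell}$ is complete $3S\ell+2S\ge S(\ell+2)$ rounds before phase $t+1$ begins. Every required block therefore arrives in time.

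Let $(\partial g)^t=g^t-g^{t-1}$ and $\|g\|_N^2=\sum_{t<N}\|g^t\|^2$. The next estimate follows the dyadic second-difference argument of Zygmund (1945).

**Lemma 1.** *We have $\mathcal Q=P+\mathcal E\partial=P+\partial\mathcal E$, where $\mathcal E$ is causal and $\|\mathcal Eg\|_N\le\eta\|g\|_N$ for all $N$, with $\eta:=24\Lambda_K/S\le1/4$.*

*Proof.* Let $z$ be the unit delay. Since $2z^\ell-z^{2\ell}=1-(1-z^\ell)^2$, the identity holds with the matrix polynomial

$$\mathcal E(z)=-\sum_{j\ge1}(Q_j-Q_{j-1})\frac{(1-z^{2^j})^2}{1-z}.$$

By (2), $\|Q_j-Q_{j-1}\|\le3\Lambda_K/(S2^j)$. For $|z|=1$ and $z\ne1$, put $s_j=2^j|1-z|$. Then $|1-z^{2^j}|\le\min\{2,s_j\}$, so

$$\|\mathcal E(z)\|\le\frac{3\Lambda_K}S\sum_j\min\{s_j,4/s_j\}\le\frac{24\Lambda_K}S.$$

Parseval's identity and causality give the claim. ∎

Let $N=\lceil K/(3S)\rceil\le2K/S$, and consider $N$ complete phases. Put $h=\mathcal Qg$ and $\xi^t=g^t-\nabla f(y^t)$. Define the feasible sequence $\bar y^0=0$, $\bar y^{t+1}=\bar y^t-\frac12Ph^t$, and let $q^t=P\nabla f(\bar y^t)$.

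By Lemma 1, $y^t=\bar y^t-\frac12(\mathcal Eh)^{t-1}$, and $\mathcal Q$ has norm at most $1+2\eta$. Hence

$$\|y-\bar y\|_N\le\tfrac18\|h\|_N,\qquad\|\partial y\|_N\le\tfrac34\|h\|_N,\qquad\|\partial g\|_N\le\sqrt{2\Delta}+\tfrac34\|h\|_N+2\|\xi\|_N.$$

We also have $h-q=P(\nabla f(y)-\nabla f(\bar y))+P\xi+\mathcal E\partial g$. With $\nu:=\sqrt\Delta+\|P\xi\|_N+2\eta\|\xi\|_N$, it follows that $\|h-q\|_N\le\frac13\|h\|_N+\nu$. Therefore

$$\|h-q\|_N\le\tfrac12\|q\|_N+\tfrac32\nu. \tag{6}$$

Smoothness gives

$$f(\bar y^{t+1})\le f(\bar y^t)-\tfrac14\|q^t\|^2+\tfrac14\|h^t-q^t\|^2. \tag{7}$$

Since $\bar y^N$ is feasible, summing (7) and using (6) yields $\|q\|_N^2\le8\Delta+9\nu^2$. Thus

$$\sum_{t<N}R(y^t)\le2\|q\|_N^2+3\|y-\bar y\|_N^2\le C\nu^2.$$

Assumption 3 gives $\mathbb E\|P\xi^t\|^2\le\sigma_P^2/S$ and $\mathbb E\|\xi^t\|^2\le\sigma^2/S$. Consequently

$$M_K\le\frac{3S}K\sum_{t<N}\mathbb ER(y^t)\le C\Big(\frac{S\Delta}K+\frac{\sigma_P^2}S+\frac{\Lambda_K^2\sigma^2}{S^3}\Big)\le\frac{3CS\Delta}K.$$

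In all cases $M_K\le C\Delta\min\{1,S/K\}$, and substituting $S$ gives the first bound. Its middle term is the geometric mean of $\sigma\sqrt{\Delta/K}$ and $\Lambda_K\Delta/K$, which gives the second. ∎

## B PROOF OF THEOREM 2

Call a pair $(u,w)$ **$r$-separated** if $\langle u,Bw\rangle=0$ for all $B\in\mathcal B_r$. Equivalently, the rows of $u_i$ are orthogonal to the rows of $w_j$ whenever $\rho(j,i)<r$.

**Lemma 2.** *If $e(r)>0$, there is an $r$-separated pair $u,w\in\mathbb R^{d\times d}$ with $\|u\|=\|w\|=1$ and $\langle u,Pw\rangle=e(r)$.*

*Proof.* By Hahn–Banach there is a matrix $Y\perp\mathcal B_r$ of nuclear norm one with $\langle Y,P\rangle=e(r)$. From a singular value decomposition $Y=U\Sigma V^\top$, take $u=U\Sigma^{1/2}$ and $w=V\Sigma^{1/2}$. ∎

Cuts correspond to pairs with distant supports. For general operators, cuts do not control the distance to local matrices (Ozawa, 2023). This is why we allow $u$ and $w$ to occupy the same nodes.

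Set $L=1$. Let $r$ attain $\Lambda_K$, and put $e=e(r)$ and $s=\lfloor r/3\rfloor$.

**Lemma 3.** *For $\mathcal G$ or for $\mathcal G^{\rm rev}$, there is an $s$-separated pair $(u',w')$ with*

$$\|u'\|,\|w'\|\le2,\qquad\|Pu'\|\le18e,\qquad\langle u',Pw'\rangle\ge e/4.$$

*Proof.* Take $(u,w)$ from Lemma 2. If $e\ge1/18$, this pair suffices. Otherwise, maximality of $r$ gives $B\in\mathcal B_s$ with $\|B-P\|=e(s)\le3e$. Write

$$P=(I-B)P+BP(I-B)+B^2-BP^\perp B.$$

Here $\langle u,B^2w\rangle=0$ and $\|BP^\perp B\|\le9e^2\le e/2$. One of the first two terms therefore contributes at least $e/4$ to $\langle u,Pw\rangle$.

In the first case take $(u',w')=((I-B)^\top u,\,w)$ on $\mathcal G$. In the second take $(u',w')=((I-B)w,\,B^\top u)$ on $\mathcal G^{\rm rev}$. Separation follows from $\mathcal B_{3s}\subseteq\mathcal B_r$, because reversal transposes $\mathcal B_s$. In both cases $\|Pu'\|\le\|B-P\|\le3e$, and $\|B\|,\|I-B\|\le2$. ∎

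Work on the network given by Lemma 3. Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix, put $\gamma^2=e\Delta/2$, and use exact oracles for

$$f_i(x_i)=\tfrac e2\|x_i\|^2-\gamma\langle w_i'O,x_i\rangle.$$

Then $f(0)-\inf f\le\Delta$. For every $x$,

$$\gamma\langle u',Pw'\rangle=e\langle u'O,x\rangle-e\langle u'O,P^\perp x\rangle-\langle Pu'O,P\nabla f(x)\rangle.$$

Hence $\gamma/4\le\langle u'O,x\rangle+20\sqrt{R(x)}$.

Fix $k\le s$. We may assume $\mathbb ER(x^k)<\infty$, so that $x^k$ is integrable. By the triangle inequality for $\rho$, the iterate $x_i^k$ depends on $O$ only through the matrices $w_j'O$ with $\rho(j,i)<s$. Multiply $O$ on the left by the reflection that negates the row space of $u_i'$. This preserves the law of $O$, fixes $x_i^k$, and negates $u_i'O$. Thus $\mathbb E\langle u'O,x^k\rangle=0$, and $\mathbb ER(x^k)\ge(\gamma/80)^2$.

Summing over $k\le s$ gives $M_K\ge c(s+1)e\Delta/K\ge c\Lambda_K\Delta/(3K)$ on average over $O$. This proves the first claim. Formula (5) follows by combining it with Theorem 1, Theorem 3 and $\mathfrak R_K\le\mathfrak M_K$. ∎

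## C PROOF OF THEOREM 3

After an orthogonal change of basis in each block, write the variable of node $i$ as $X_i=(x_i,y_i)$, where the row $y_i$ is unconstrained. Then $P=P_0\oplus I$. It suffices to prove each term of the bound separately.

### C.1 The centralized terms

We use two published bounds for $L$-smooth functions $F$ with $F(0)-\inf F\le\Delta$, in sufficiently high dimension. In each case there is a distribution over instances under which the output $\hat y$ of every randomized $K$-query algorithm satisfies the stated inequality.

- With exact oracles, $\mathbb E\|\nabla F(\hat y)\|^2\ge cL\Delta/K$ (Carmon et al., 2020, Theorem 2).
- With gradient variance at most $\sigma^2$, $\mathbb E\|\nabla F(\hat y)\|^2\ge c\min\{L\Delta,\sigma\sqrt{L\Delta/K}\}$ (Arjevani et al., 2023, Theorem 3).

Placing the first instance on one private row covers $r=0$ in (2). For the noise term, place independent instances of the second kind on the private rows, with gaps $\Delta\sigma_i^2/\sigma^2$. For each $i$, the other instances can be treated as part of the random seed. Summing over $i$ gives $c\min\{L\Delta,\sigma\sqrt{L\Delta/K}\}$.

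It remains to prove $\mathfrak R_K\ge c(r+1)e(r)^2L\Delta/K$ when $1\le r<K$ and $e(r)>0$. The identity is in $\mathcal B_1$, so Lemma 2 applied to $P_0$ gives an $r$-separated unit pair $(u,w)$ on the coupled rows with

$$e:=\langle u,P_0w\rangle\in[e(r),1].$$

Set $\tau=e/24$.

### C.2 A switch

Fix nondecreasing $C^2$ functions $\chi$ and $\psi$ as follows. The function $\chi$ is the identity on $[-1,1]$, has $\chi'\le1$, and has $\chi'=0$ outside $[-2,2]$. The function $\psi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Psi(0)=0$ and $\Psi'(z)=\min\{(z-\tau)_+,(4-z)_+\}$. Define the convex set

$$\mathcal K=\{(a_-,a,a_+,z):\ z\ge-\tau,\ \ |a_-|,|a|,|a_+|\le z+2\tau\}$$

and the function

$$\phi(a_-,a,a_+,z,z')=\chi(a)-a-\psi(z)\big(4+\chi(a)+\chi(z')\big)-\Psi(z)+\tfrac12\operatorname{dist}\big((a_-,a,a_+,z),\mathcal K\big)^2.$$

Its gradient is Lipschitz with an absolute constant, and $\phi\ge-|a|-12$.

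**Lemma 4.** *Let $\zeta=-\partial_z\phi$ and $\theta=\mathbf 1[z\ge2]$.*

1. *We have $\zeta\ge0$ and $\partial_{z'}\phi\le0$. If $\theta=1$ and $|z'|\le1$, then $\partial_{z'}\phi=-1$.*
2. *If $\theta=0$, then $|a_-|,|a|,|a_+|,|z|\le3\tau+2\zeta$.*
3. *$|\partial_{a_-}\phi|+|\partial_a\phi+\theta|+|\partial_{a_+}\phi|\le5\zeta$.*
4. *The function $\phi$ does not depend on $a_+$ in the range $|a_+|\le\tau$. It vanishes if $|a_-|,|a|,|a_+|,|z|\le\tau$.*

*Proof.* Let $(\nu_-,\nu,\nu_+,-\mu)$ be the gradient of the distance term. It is an outer normal to $\mathcal K$. Since $\mathcal K+(\pm1,\pm1,\pm1,1)\subseteq\mathcal K$, we have $|\nu_-|+|\nu|+|\nu_+|\le\mu$. As $|\chi|\le2$, we get $\zeta\ge\Psi'(z)+\mu\ge0$. Also $\partial_{z'}\phi=-\psi(z)\chi'(z')$. This proves (1).

The projection of $(a_-,a,a_+,z)$ lies in $\mathcal K$, so $z\ge-\tau-\mu$ and $|a_-|,|a|,|a_+|\le z+2\tau+2\mu$. For $z<2$ we have $z\le\tau+\Psi'(z)$. This proves (2).

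Next, $\partial_a\phi+\theta-\nu=(1-\psi(z))\chi'(a)-1+\theta$. This vanishes if $\theta=1$, and also if $z\le1$ and $|a|\le1$. Otherwise its absolute value is at most $1$, and (2) gives $\zeta\ge1/4$. This proves (3).

A point of $\mathcal K$ remains in $\mathcal K$ when $a_+$ is replaced by any number in $[-\tau,\tau]$. Also $[-\tau,\tau]^4\subseteq\mathcal K$. This proves (4). ∎

### C.3 A chain with no early stationary point

Let $v^k=w$ for odd $k$ and $v^k=u$ for even $k$. Give node $i$ variables $x_i^1,\dots,x_i^{T+1}$, each shaped like $w_i$, and scalars $y_i^2,\dots,y_i^T$. In this subsection and the next, superscripts denote levels of the chain. Put

$$a_i^{k,l}=\frac{\langle v_i^k,x_i^l\rangle}{\|v_i^k\|^2},\qquad z_i^k=\frac{y_i^k}{\|v_i^k\|},\qquad z_i^0=z_i^1=0,$$

$$H_i=-\langle w_i,x_i^1\rangle+\sum_{k=2}^T\|v_i^k\|^2\,\phi\big(a_i^{k,k-1},a_i^{k,k},a_i^{k,k+1},z_i^k,z_i^{k-2}\big),\qquad H=\sum_iH_i.$$

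Indices with $v_i^k=0$ are omitted throughout. The weights cancel the normalizations in second derivatives, and each variable occurs in at most three terms of the sum. Hence $H_i$ is $C$-smooth.

**Lemma 5.** *If $z_i^T<2$ for every $i$, then*

$$\epsilon^2:=\sum_l\|x^l+P_0\nabla_{x^l}H\|^2+\|\nabla_yH\|^2\ge(e/76)^2.$$

*Proof.* We may assume $\epsilon\le1/4$. Let $\zeta_i^k$ and $\theta_i^k$ be the quantities of Lemma 4 for term $(i,k)$. Set $\theta_i^0=\theta_i^1=1$ and $g_i^k=\theta_i^kv_i^k$. Then $g^0=u$, $g^1=w$ and $g^T=0$. Since $P_0$ is symmetric, the following sum telescopes, as in the energy identity for a traveling front:

$$\sum_{k=1}^{T-1}\langle g^{k-1}-g^{k+1},P_0g^k\rangle=\langle g^0,P_0g^1\rangle-\langle g^{T-1},P_0g^T\rangle=e. \tag{8}$$

Write $-\partial H/\partial y_i^k=\|v_i^k\|\hat\zeta_i^k$. Lemma 4(1) gives $\hat\zeta_i^k\ge\zeta_i^k\ge0$, and by definition $\sum_{i,k}\|v_i^k\|^2(\hat\zeta_i^k)^2\le\epsilon^2$. By Lemma 4(3),

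$$\|\nabla_{x_i^l}H+g_i^l\|\le5\sum_{|k-l|\le1}\|v_i^k\|\zeta_i^k\qquad(1\le l\le T),$$

where $k$ ranges over $2,\dots,T$. Therefore

$$\sum_{l=1}^T\|x^l-P_0g^l\|^2\le(16\epsilon)^2. \tag{9}$$

For $1\le k<T$, call $(i,k)$ a *jump* if $\theta_i^{k-1}\ne\theta_i^{k+1}$, and give it weight $\|v_i^{k+1}\|^2$. At an upward jump, $\hat\zeta_i^{k-1}\ge1/4$. This follows from Lemma 4(1) if $|z_i^{k-1}|\le1$, and from Lemma 4(2) otherwise. Upward jumps thus have total weight at most $16\epsilon^2\le1$. For each node and parity, downward jumps outnumber upward jumps by at most one. The total weight of all jumps is consequently

$$\sum_{k=1}^{T-1}\|g^{k-1}-g^{k+1}\|^2\le2+\|u\|^2+\|w\|^2=4. \tag{10}$$

At a jump $(i,k)$, one index $k'\in\{k-1,k+1\}$ has $\theta_i^{k'}=0$. Lemma 4(2) gives $|a_i^{k',k}|\le3\tau+2\zeta_i^{k'}$. Each $(i,k')$ serves at most two jumps, so Cauchy–Schwarz gives

$$\sum_{k=1}^{T-1}\langle g^{k-1}-g^{k+1},x^k\rangle\le12\tau+6\epsilon.$$

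Combining this with (8)–(10), we get $e\le12\tau+6\epsilon+32\epsilon=e/2+38\epsilon$. ∎

### C.4 Hiding the chain

We adapt the random rotation and soft projection of Carmon et al. (2020). Set

$$k(t)=2\lfloor t/(r+1)\rfloor+1,\qquad T=k(K-1)+1\le\frac{4K}{r+1}.$$

Let $O=[O^1,\dots,O^{T+1},o^2,\dots,o^T]$ be a uniformly random $p\times p_0$ matrix with orthonormal columns. Each $O^l$ has as many columns as $w$, and each $o^k$ is one column. Let $J$ be the linear contraction that sends $X_i$ to the chain variables $x_i^l=x_iO^l$ and $y_i^k=y_io^k$. For $\omega\in(0,1]$ to be chosen, define

$$\Gamma(X_i)=\frac{\chi(\omega\|X_i\|)}{\omega\|X_i\|}X_i,\qquad f_i(X_i)=\tfrac12\|x_i\|^2+\tfrac\omega2\|y_i\|^2+H_i(J\Gamma(X_i)).$$

**Smoothness and gap.** The map $\Gamma$ is the identity on the ball of radius $1/\omega$, and its values have norm at most $2/\omega$. Its Jacobian is bounded by $1$ and is $C\omega$-Lipschitz. On the range of $J\Gamma$ we have $\|\nabla H_i\|\le C/\omega$. Thus $f_i$ is $L_0$-smooth for an absolute constant $L_0$. Moreover $f(0)=0$, and

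$$f\ge\tfrac12\|x\|^2-\sqrt T\|x\|-12T\ge-13T.$$

**Approximate KKT points.** The distance term of $\phi$ is convex and minimized at zero, so its radial derivative is nonnegative. The other terms have bounded derivatives, and their derivatives in $z$ and $z'$ vanish when that variable is outside $[-4,4]$. Hence the radial derivative of $\phi$ is at least $-C(1+|a|)$. Also $D\Gamma(X_i)X_i=\lambda_i\Gamma(X_i)$ with $\lambda_i\in[0,2]$. For an absolute constant $C_0$, we obtain

$$\langle\nabla f(X),X\rangle\ge\tfrac12\|x\|^2+\omega\|y\|^2-C_0T.$$

Take $\epsilon_0=e/300$ and $\omega=\epsilon_0^2/(2C_0T+2)$. Suppose $X$ is feasible and $\|P\nabla f(X)\|\le\epsilon_0$. The left side above is then at most $\epsilon_0(\|x\|+\|y\|)$, and Young's inequality gives

$$\tfrac14\|x\|^2+\tfrac\omega2\|y\|^2\le\epsilon_0^2/\omega.$$

So $\|X\|<1/\omega$ and $\omega\|y\|\le2\epsilon_0$. In particular, $\Gamma$ is the identity near each $X_i$, and the quantity $\epsilon$ of Lemma 5 is at most $3\epsilon_0<e/76$. Some $z_i^T$ must therefore be at least $2$.

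For arbitrary $X$, the feasible point $PX$ has the same private rows, and $\|P\nabla f(PX)\|^2\le2R(X)$, where $R$ is defined with $L_0$. We conclude that

$$R(X)\le\epsilon_0^2/2\quad\Longrightarrow\quad\|y_i\|\le1/\omega\ \text{ and }\ y_io^T\ge2\|v_i^T\|>0\ \text{ for some }i. \tag{11}$$

**Information.** In round $t$, put $k=k(t)$, which is odd. Call the following coordinates of node $i$ *hidden*:

$$\frac{\langle u_i,x_i^l\rangle}{\|u_i\|^2}\ \ (l\ge k),\qquad\frac{\langle w_i,x_i^l\rangle}{\|w_i\|^2}\ \ (l>k),\qquad z_i^l\ \ (l>k).$$

Let $H_i^{(k)}$ be $H_i$ with these arguments replaced by zero. By Lemma 4(4), the two functions agree on the open set where all hidden coordinates have absolute value below $\tau$. Indeed, the terms after $k$ vanish there. In terms $k-1$ and $k$ only the argument $a_+$ is hidden, and earlier terms have no hidden argument.

Consider the modified run in which round $t$ is answered using $H_j^{(k(t))}$ in place of $H_j$. This oracle depends on $O$ only through

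$$O^l\ (l<k),\qquad o^l\ (l\le k),\qquad O^kw_j^\top.$$

Each value of $k(t)$ lasts for $r+1$ rounds, and earlier oracles do not involve $O^k$. By the triangle inequality for $\rho$, the query of node $i$ in round $t$ is thus determined by the seed, by $O^l$ for $l<k$, by $o^l$ for $l\le k$, and by $O^kw_j^\top$ for $\rho(j,i)<r$.

By separation, the rows of $u_i$ are orthogonal to the rows of all these $w_j$. Each hidden coordinate of the clipped query is therefore a sum of inner products with vectors $O\alpha$, where $\alpha$ is a fixed vector orthogonal to every direction whose image has been revealed. Conditionally on the revealed images, $O\alpha$ is uniform on a sphere in a subspace of dimension at least $p-p_0$. The clipped query has norm at most $2/\omega$. So each hidden coordinate has second moment at most $C_1/(p-p_0)$, where $C_1$ depends neither on $p$ nor on the algorithm. The same bound holds for $y_io^T\mathbf 1[\|y_i\|\le1/\omega]$ at the output, because no answer depends on $o^T$.

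Take $p$ large. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all hidden coordinates in all $K$ rounds are below $\tau$ in absolute value, and the output violates the conclusion of (11). On this event the true and modified runs coincide, by induction on $t$. The expected residual of the output is thus at least $\epsilon_0^2/4$.

**Scaling.** Replace $f$ by $(L\lambda^2/L_0)f(\cdot/\lambda)$, where $13TL\lambda^2/L_0=\Delta$. This instance is admissible, and its residual is multiplied by $L\Delta/(13TL_0)$. Hence

$$\mathfrak R_K\ge\frac{\epsilon_0^2L\Delta}{52\,TL_0}\ge c\,\frac{(r+1)e(r)^2L\Delta}K.\qquad∎$$

## D PROOFS OF THE COROLLARIES

**Corollary 1.** By Theorems 1 and 3 and (4), $\mathfrak R_K=o(DL\Delta/K)$ is equivalent to $\Lambda_K=o(D)$. For every $r$ we have $\Lambda_K\le r+(D+1)e(r)$. Conversely, $e(r)\le\Lambda_K/(r+1)$ because $K>D$, and we may take $r=\lceil\sqrt{\Lambda_KD}\,\rceil$. ∎

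**Corollary 2.** The blocks of $P^\perp$ are $A_i^\top(AA^\top)^{-1}A_j$. For $t\ge1$, multiply block $(i,j)$ by $(W^t)_{ij}/\pi_i$ to obtain $B\in\mathcal B_{t+1}$. With $\mathcal A=\operatorname{blkdiag}(A_i)$,

$$B-P^\perp=\mathcal A^\top\big(\Pi^{-1}(W-\pi\mathbf 1^\top)^t\otimes(AA^\top)^{-1}\big)\mathcal A.$$

The first Kronecker factor has norm at most $\beta_\pi^t/\pi_{\min}\le n\kappa_\pi\beta_\pi^t$. Hence $e(t+1)\le\min\{1,\kappa_\pi\kappa_A\beta_\pi^t\}$. Substituting in (2) gives the claim. ∎

**Corollary 3.** We use the polynomial argument of Demko et al. (1984). Put $\kappa=\|A\|/\sigma_A$. A scaled Chebyshev polynomial $q_t$ of degree $t$, with $q_t(0)=1$, satisfies $\|q_t(A^\top A)-P\|\le2\big(\frac{\kappa-1}{\kappa+1}\big)^t$. Since $q_t(A^\top A)\in\mathcal B_{ht+1}$, the claim follows from (2). ∎

**Corollary 4.** Standard Gaussian concentration gives $\sigma_A^2\ge n/4$ and $\max_i\|A_i\|^2\le Cm$ with probability at least $0.9$. Corollary 2 then gives $\Lambda_K=\mathcal O(\log m)$.

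For the lower bound, choose $1\le r<m$ of order $\log m$ such that balls of radius $r-1$ contain at most $m$ nodes. The matrix $Q=P^\perp$ is a uniformly random projector of rank $m$, so $\mathbb EQ_{11}^2\le3m^2/n^2$ and $\mathbb EQ_{12}^2\le m/(n(n-1))$. Let $Z$ be its entrywise truncation to $\mathcal B_r$. Then $\mathbb E\|Z\|_F^2\le4m^2/n$, so $\|Z\|_F^2\le40m^2/n$ with probability at least $0.9$. Choose $B\in\mathcal B_r$ with $\|B-Q\|=e(r)$. On this event,

$$(1-e(r))m\le\langle Q,B\rangle=\langle Z,B\rangle\le\|Z\|_F^2+e(r)\sqrt n\|Z\|_F\le m/2+7e(r)m.$$

Thus $e(r)\ge1/16$ and $\Lambda_K'\ge r/256$. ∎

## E PROOF OF PROPOSITION 1

Set $L=1$. In both examples, nodes absent from the constraint run gradient descent on their separate problems. Their squared gradient norms sum to at most $C\Delta$ over all rounds. In (b), each of them returns its best iterate.

**(a)** On the cycle $1\to2\to\dots\to n\to1$, take $d_i=1$ and impose $x_2=\delta x_1$ with $\delta=1/(2\sqrt n)$. Since $\rho(2,1)=n-1$, we have $e(n-1)\ge|P_{12}|\ge\delta/2$. So $\Lambda_n\ge\sqrt n/4$.

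Starting from zero, node 1 iterates $x_1^{k+1}=x_1^k-h^k/2$ with $h^k=\nabla f_1(x_1^k)$, and node 2 sets $x_2^k=\delta x_1^{k-1}$. Let $q^k$ be the gradient at $x_1^k$ of the $2$-smooth function $f_1(\cdot)+f_2(\delta\,\cdot)$. Then $\|h^k-q^k\|\le\delta\sqrt{2\Delta}+\delta^2\|x_1^k\|$. For $k<n$ we have $\|x_1^k\|\le\frac12\sqrt n\|h\|_n$, so

$$\|h-q\|_n\le\sqrt\Delta+\tfrac18\|h\|_n.$$

Inequality (7) holds for this function too, and gives $\|q\|_n^2+\|h\|_n^2\le C\Delta$. The lag $\|x_2^k-\delta x_1^k\|$ is at most $\|h^{k-1}\|$. Hence $M_n\le C\Delta/n$. For large $n$, the lower bound of Theorem 2 must therefore hold on $\mathcal G^{\rm rev}$. For bounded $n$, the argument of Appendix B with $s=0$ applies to either orientation and gives the claim.

**(b)** Attach $N$ leaves to a hub, and join node $0$ to the hub by a path of length $N$. Every node has a private row. Node $0$ and the leaves $1,\dots,N$ each have one further row, subject to $x_0+\dots+x_N=0$. The block of $P$ between node $0$ and the leaves gives $e(N+1)\ge\sqrt N/(N+1)$. So $\Lambda_K\ge\sqrt N$ for $K\ge N+2$.

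We restrict $f$ to these $N+1$ nodes. For feasible $X$, define

$$\lambda(X)=\frac1N\sum_{i\ge1}\nabla_xf_i(X_i),\qquad G_i(X)=\nabla f_i(X_i)-(\lambda(X),0).$$

Then $R(X)\le\sum_{i\ge0}\|G_i(X)\|^2$. To *relax* a point, the leaves repeat $X_i\leftarrow X_i-G_i(X)$ until $\sum_{i\ge1}\|G_i\|^2\le\epsilon^2$. A step of length $l>\epsilon$ preserves feasibility, takes $\mathcal O(1)$ rounds, and decreases $f$ by at least $l^2/2$. Starting from a relaxed point $X$, one cycle has four steps.

1. Node $0$ runs gradient descent on $f_0-\langle\lambda(X),v\rangle+\|v\|^2/N$, where $v$ is the displacement of its coupled row, until the gradient norm is at most $\epsilon$. Each leaf shifts its coupled row by $-v/N$. Call the resulting feasible point $Y$. By smoothness, $f(X)-f(Y)$ is at least $\|v\|^2/(2N)$, plus $\epsilon^2/4$ for each gradient step.

2. Relax $Y$ to $Y'$. If $f(Y')\le f(X)-N\epsilon^2$, start a new cycle from $Y'$. Otherwise the stated decreases imply $\|v\|\le2N\epsilon$ and $\|Y'-Y\|\le2N\epsilon$.

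3. Put $\ell=\lambda(Y')-\lambda(Y)$. Since $\|\lambda(Y)-\lambda(X)\|\le2\epsilon$, we have $\|G_0(Y')\|\le7\epsilon+\|\ell\|$. If $\|\ell\|\le12\epsilon$, output $Y'$, which has residual at most $C\epsilon^2$.

4. Otherwise let $\delta_i$ be the coupled row of $Y_i'-Y_i$, so that $\sum_i\delta_i=0$. Given signs $s_i$, leaf $i$ takes $Y_i'$ if $s_i=1$ and $Y_i$ otherwise. It then subtracts from its coupled row
$$\frac{s_i\ell}8+\frac1N\sum_js_j\Big(\frac{\delta_j}2-\frac\ell8\Big).$$
The result is feasible. Averaged over uniform signs, the quadratic upper bound on its value is at most
$$\frac{f(Y)+f(Y')}2-\frac{N-1}{16}\|\ell\|^2+\frac{N+1}{64}\|\ell\|^2+\frac{\|Y'-Y\|^2}{2N}\le f(X)-\frac{N\|\ell\|^2}{48}+2N\epsilon^2\le f(X)-N\epsilon^2.$$
The hub knows the values and gradients involved, and selects signs that minimize this upper bound. The leaves relax the result and start a new cycle.

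The objective never increases. Every cycle except the last decreases it by $N\epsilon^2$, and every gradient step decreases it by $\epsilon^2/4$. A cycle takes $\mathcal O(N)$ rounds, plus $\mathcal O(1)$ rounds per gradient step. The method therefore stops within $\mathcal O(N+\Delta/\epsilon^2)$ rounds. Taking $\epsilon^2=C\Delta/K$ proves (b). ∎
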